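\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\HT}{\mathcal{HT}}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\la}{\leftarrow}
\newcommand{\nf}{\mathit{not}\,}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\NF}{\mathit{NF}}
\newcommand{\fSP}{\mathsf{f}_{SP}}
\newcommand{\FSP}{\mathsf{F}_{\mathsf{SP}}}
\newcommand{\Dual}{\mathcal{D}}
\newcommand{\EDual}{\mathcal{E}}
\newcommand{\Fam}{\mathcal{R}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\noq}{\Sigma\setminus\{q\}}

\title{A Short Correctness Proof for Syntactically Forgetting an Atom in Answer Set Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

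\begin{document}
\maketitle

\begin{abstract}
Berthold, Gon\c{c}alves, Knorr and Leite defined a syntactic operator $\fSP$ that forgets one atom from a finite propositional disjunctive program with double negation. They proved that its result always has the HT-models prescribed by the class $\FSP$, and hence that it satisfies \emph{strong persistence} on every instance that does not satisfy criterion $\Omega$. Their proof is a long case analysis.

In this paper, we give a short, self-contained proof of both statements for the same operator. We evaluate the derivation rules once, on reducts, which turns them into nine Boolean monomials. Correctness follows by simplifying their sum. The calculation also shows that one derivation rule is redundant up to strong equivalence.
\end{abstract}

\section{Introduction}
\label{sec:intro}

To \emph{forget} an atom is to rewrite a knowledge base so that the atom disappears while the relations among the other atoms survive. In Answer Set Programming (ASP), many ways of making this precise have been studied (cf.\ the survey by \citealp{GKL23}). A central one is \emph{strong persistence} \citep{KA14}: apart from the forgotten atom, the answer sets must stay the same, whatever rules over the remaining atoms are added. This cannot always be achieved. \citet{GKL16} characterised the impossible instances by a criterion $\Omega$, and described, through HT-models, a class $\FSP$ of operators that succeed on all other instances.

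\citet{BGKL19} turned this description into a program transformation. Their operator $\fSP$ forgets a single atom from a finite propositional program, which may use disjunction and double negation, by means of ten derivation rules. Their Theorem~1 states that the result has the HT-models required by $\FSP$. Their Theorem~2, the main result, concludes that $\fSP$ satisfies strong persistence whenever $\Omega$ does not hold.

The published proof takes some effort to check:
\begin{itemize}
\item It distinguishes six configurations of HT-models of the input, with a lemma for each.
\item Four of these lemmas prove two inclusions separately. One inclusion searches, through subcases, for a derived rule that fails, and the other goes through all derivation rules again.
\item The step from HT-models to answer sets is delegated to a theorem of \citet{GKL16}.
\end{itemize}

In this paper, we prove both theorems from the definitions, with no additional assumption. The idea is to record separately whether a rule fails in $Y$ and whether its reduct fails in $X$, instead of recording only whether $\tuple{X,Y}$ is an HT-model. Each construction used by $\fSP$ then becomes a conjunction, and the whole operator is described by one table of nine monomials. From that point on no derived rule is inspected again, and a few lines of Boolean algebra give both inclusions at once. They also show that derivation rule \textbf{5} can be omitted, up to strong equivalence.

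Sec.~\ref{sec:prelim} fixes the notation. Sec.~\ref{sec:violation} explains how rules are evaluated, Sec.~\ref{sec:operator} presents the operator and its table, and Sec.~\ref{sec:props} states the theorems. Related work is discussed in Sec.~\ref{sec:related}, and Sec.~\ref{sec:concl} concludes. The appendix contains the complete proofs.

\section{Preliminaries}
\label{sec:prelim}

This section collects the definitions, which are those used by \citet{BGKL19}.

A \emph{program} over a propositional signature $\Sigma$ is a finite set of \emph{rules}
\[
r:\quad H(r)\la B^+(r),\ \nf B^-(r),\ \nf\nf B^{--}(r),
\]
given by four finite sets of atoms. The \emph{body} $B(r)$ is the set of literals to the right of the arrow. The \emph{reduct} $P^Y$ consists of the rules $H(r)\la B^+(r)$ for those $r\in P$ with $B^-(r)\cap Y=\emptyset$ and $B^{--}(r)\subseteq Y$. A pair $\tuple{X,Y}$ with $X\subseteq Y\subseteq\Sigma$ is an \emph{HT-interpretation}. It belongs to the set $\HT(P)$ of \emph{HT-models} of $P$ if, classically, $Y\models P$ and $X\models P^Y$. The set $\AS(P)$ of \emph{answer sets} contains those $Y$ for which $\tuple{X,Y}\in\HT(P)$ holds for $X=Y$ and for no $X\subsetneq Y$. Having the same HT-models is the same as being \emph{strongly equivalent} \citep{LPV01}.

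Throughout, $q\in\Sigma$ is the atom to be forgotten, and $\mathcal{M}_{\parallel\{q\}}=\{M\setminus\{q\}\mid M\in\mathcal{M}\}$. An operator $\mathsf{f}$ satisfies \emph{strong persistence} for the instance $\tuple{P,\{q\}}$ if
\[
\AS(\mathsf{f}(P,\{q\})\cup C)=\AS(P\cup C)_{\parallel\{q\}}\quad\text{for all programs $C$ over $\noq$.}
\]

Let $Y\subseteq\noq$. A set $A\subseteq\{q\}$ is \emph{relevant} for $P$ and $Y$ if $\tuple{Y\cup A,Y\cup A}\in\HT(P)$, and $\tuple{Y\cup A',Y\cup A}\notin\HT(P)$ for all $A'\subsetneq A$. Put
\[
R^{Y,A}=\{X\setminus\{q\}\mid\tuple{X,Y\cup A}\in\HT(P)\},\qquad
\Fam^Y=\{R^{Y,A}\mid A\text{ is relevant}\}.
\]
The instance $\tuple{P,\{q\}}$ \emph{satisfies $\Omega$} if some $\Fam^Y$ is non-empty and has no least element under inclusion. For an operator $\mathsf{f}$ in the class $\FSP$, the HT-models of $\mathsf{f}(P,\{q\})$ are by definition the pairs $\tuple{X,Y}$ with $Y\subseteq\noq$ and $X\in\bigcap\Fam^Y$. Here the intersection of the empty family is taken to be empty \citep[Def.~2 and Ex.~2]{GKLW17}.\footnote{\citet{BGKL19} restrict HT-models to the set $\Sigma(P)$ of atoms occurring in $P$. This makes no difference. The sets $Y$ and $Y_0=Y\cap\Sigma(P)$ have the same relevant $A$, and $R^{Y,A}=\{X\subseteq Y\mid X\cap\Sigma(P)\in R^{Y_0,A}\}$. So $\Omega$ is unchanged, and their Theorem~1 is ours for $Y\subseteq\Sigma(P)$.}

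\section{A Short Proof}
\label{sec:proof}

In this section, we first determine what the building blocks of $\fSP$ mean, then tabulate the operator, and finally state its properties.

\subsection{On Violating Rules}
\label{sec:violation}

The proof rests on the following notion.

\begin{definition}
At an HT-interpretation $\tuple{X,Y}$, the literal $a$ \emph{holds} if $a\in X$, the literal $\nf a$ if $a\notin Y$, and the literal $\nf\nf a$ if $a\in Y$. A set of literals holds if all its members do. The interpretation \emph{violates} a rule $r$ if $B(r)$ holds and $H(r)\cap X=\emptyset$. It violates a program if it violates one of its rules.
\end{definition}

Thus $\tuple{X,Y}$ violates $P$ iff $X\not\models P^Y$, and $\tuple{Y,Y}$ violates $P$ iff $Y\not\models P$. Hence
\begin{equation}
\tuple{X,Y}\in\HT(P)\iff\text{neither $\tuple{X,Y}$ nor $\tuple{Y,Y}$ violates $P$.}
\label{eq:ht}
\end{equation}
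The reason for keeping the two tests apart is that, directly by the definition,
\begin{equation}
H\cup H'\la B\cup B'\text{ is violated}\iff H\la B\text{ and }H'\la B'\text{ are both violated.}
\label{eq:merge}
\end{equation}

\begin{example}
The analogue of \eqref{eq:merge} for HT-models is false. The pair $\tuple{\emptyset,\{a\}}$ is an HT-model of neither the fact $a\la{}$ nor the constraint ${}\la a$, yet it is an HT-model of $a\la a$. It violates only the fact, in agreement with \eqref{eq:merge}.
\end{example}

The operator works on the \emph{normal form} $\NF(P)$, which is computed in four steps:
\begin{enumerate}
\item delete each rule $r$ in which $H(r)\cap B^+(r)$, $B^+(r)\cap B^-(r)$ or $B^-(r)\cap B^{--}(r)$ is non-empty;
\item replace each $B^{--}(r)$ by $B^{--}(r)\setminus B^+(r)$;
\item replace each $H(r)$ by $H(r)\setminus B^-(r)$;
\item keep only the rules that are minimal under simultaneous inclusion of heads and bodies.
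\end{enumerate}

\begin{lemma}
\label{lem:nf}
For every program $P$, we have $\HT(\NF(P))=\HT(P)$.
\end{lemma}

After steps 1--3, the only two parts of a rule that can share an atom are $H(r)$ and $B^{--}(r)$. So $\NF(P)$ splits into the set $R$ of rules without $q$ and five further sets, according to exactly where $q$ occurs:
\[
R_0:\ B^+,\qquad R_1:\ B^-,\qquad R_2:\ B^{--},\qquad R_3:\ H\text{ and }B^{--},\qquad R_4:\ H.
\]
Several indices denote a union, as in $R_{14}=R_1\cup R_4$.

For a rule $r$, let $\hat r$ be the rule $H_r\la B_r$ obtained by erasing $q$, $\nf q$ and $\nf\nf q$ from it, and let $\hat Q=\{\hat r\mid r\in Q\}$. Negation is applied to a set of literals elementwise, with $\nf\nf\nf a$ simplified to $\nf a$. The operator adds three kinds of sets of literals to rule bodies:
\begin{itemize}
\item the sets $N_r=\nf(H_r)\cup\nf\nf(B_r)$;
\item the members of the \emph{as-dual} $\Dual(Q)$, which are formed by picking, for each $r\in Q$, one literal from $\nf(B_r)\cup\nf\nf(H_r)$;
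\item for $r\in Q$, the members of $\EDual_r(Q)=\{\{\nf\nf h\}\cup D\mid h\in H_r,\ D\in\Dual(Q\setminus\{r\})\}$.
\end{itemize}
All three are tests on $Y$.

\begin{lemma}
\label{lem:tests}
Let $r$ be a rule and $Q$ a program. At any HT-interpretation $\tuple{X,Y}$:
\begin{enumerate}
\item[(a)] $N_r$ holds iff $\tuple{Y,Y}$ violates $\hat r$;
\item[(b)] some $D\in\Dual(Q)$ holds iff $\tuple{Y,Y}$ does not violate $\hat Q$;
\item[(c)] if $B_r$ holds, then no literal of $\nf(B_r)$ holds;
\item[(d)] if $B_r$ holds and $r\in Q$, then some $E\in\EDual_r(Q)$ holds iff $\tuple{Y,Y}$ does not violate $\hat Q$.
\end{enumerate}
\end{lemma}

\subsection{The Forgetting Operator}
\label{sec:operator}

The following is Definition~3 of \citet{BGKL19}, written with the above abbreviations and with the original labels.\footnote{As printed there, \textbf{6} also allows $h=q$. Their Proposition~3, that the result does not contain $q$, shows that this is not intended. Our theorems hold on either reading: the extra rules have $\nf\nf q$ in the body, so no interpretation over $\noq$ violates them, and $q$, which occurs in no head, belongs to no answer set.}

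\begin{definition}
\label{def:op}
Let $r_i$ range over $R_i$, $r_3'$ over $R_3$, $r$ over $R_{02}$, and $r'$ over $R_{14}$. Then $\fSP(P,q)=\NF(R\cup G)$, where $G$ consists of all rules of the following forms:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l@{\quad}r@{\ \la\ }l@{\qquad}l}
\textbf{1a} & H_{r_0}\cup H_{r_4} & B_{r_0}\cup B_{r_4} & \\
\textbf{1b} & H_{r_2} & B_{r_2}\cup N_{r_4} & \\
\textbf{2a} & H_{r_0}\cup H_{r_3} & B_{r_0}\cup B_{r_3}\cup N_{r'} & \\
\textbf{2b} & H_{r_2} & B_{r_2}\cup N_{r_3}\cup N_{r'} & \\
\textbf{3a} & H_{r_0} & B_{r_0}\cup B_{r_3}\cup\nf(H_{r_3})\cup E & E\in\EDual_{r_0}(R_{02})\\
\textbf{3b} & H_{r_2} & B_{r_2}\cup N_{r_3}\cup E & E\in\EDual_{r_2}(R_{02})\\
\textbf{4} & H_{r'} & B_{r'}\cup D & D\in\Dual(R_{34}),\ D\cap\nf(B_{r'})=\emptyset\\
\textbf{5} & H_{r'} & B_{r'}\cup N_{r}\cup N_{r_3}\cup D & D\in\Dual(R_{4}),\ D\cap\nf(B_{r'})=\emptyset\\
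\textbf{6} & H_{r'} & B_{r'}\cup N_{r_3}\cup E & E\in\EDual_{r'}(R_{14})\\
\textbf{7} & H_{r_0}\cup H_{r_3} & B_{r_0}\cup B_{r_3}\cup N_{r_3'}\cup E & E\in\EDual_{r_0}(R_{02}),\ r_3\neq r_3'
\end{array}
\]
\end{definition}

Given $X\subseteq Y\subseteq\noq$, define truth values $x_i,y_i\in\{0,1\}$ by
\[
x_i=1\iff\tuple{X,Y}\text{ violates }\hat R_i,\qquad
y_i=1\iff\tuple{Y,Y}\text{ violates }\hat R_i.
\]
We write ``or'' as a sum, ``and'' as a product, and ``not'' as a bar. Several indices denote a sum, as in $x_{14}=x_1+x_4$. Note that taking $X=Y$ turns each $x_i$ into $y_i$.

\begin{lemma}
\label{lem:table}
Let $X\subseteq Y\subseteq\noq$. For each entry below, $\tuple{X,Y}$ violates a rule of the indicated form(s) iff the monomial equals $1$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{ll@{\qquad\quad}ll@{\qquad\quad}ll}
\mathbf{1a} & x_0\,x_4 & \mathbf{1b} & x_2\,y_4 & \mathbf{4} & x_{14}\,\ov{y_{34}}\\
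\mathbf{2a} & x_0\,x_3\,y_{14} & \mathbf{2b} & x_2\,y_3\,y_{14} & \mathbf{5} & x_{14}\,y_{02}\,y_3\,\ov{y_4}\\
\mathbf{3a}/\mathbf{7} & x_0\,x_3\,y_3\,\ov{y_{02}} & \mathbf{3b} & x_2\,y_3\,\ov{y_{02}} & \mathbf{6} & x_{14}\,y_3\,\ov{y_{14}}
\end{array}
\]
\end{lemma}

\begin{example}
\label{ex:choice}
Let $P=\{q\la\nf\nf q;\ u\la q;\ t\la\nf q\}$. The first rule gives $x_3=y_3=1$, while $x_0$ says that $u\notin X$, and $x_1$ that $t\notin X$. Four monomials remain, namely $x_0y_1$, $x_0\ov{y_0}$, $x_1y_0$ and $x_1\ov{y_1}$. They belong to the rules
\[
u\la\nf t\qquad u\la\nf\nf u\qquad t\la\nf u\qquad t\la\nf\nf t
\]
produced by \textbf{2a}, \textbf{3a}, \textbf{5} and \textbf{6}, respectively.
\end{example}

\subsection{Properties}
\label{sec:props}

The definition of $\FSP$ can be written in the same variables. The set $\emptyset$ is relevant when $\ov{y_{14}}=1$, and then excludes $X$ when $x_{14}=1$. The set $\{q\}$ is relevant when $\ov{y_{02}}\,y_{34}=1$, and then excludes $X$ when $x_2+x_0x_{34}=1$. (Here we assume that $\tuple{X,Y}$ is an HT-model of $R$.) Comparing this with the sum of the table gives Theorem~1 of \citet{BGKL19}.

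\begin{theorem}
\label{thm:ht}
Let $P$ be a program over $\Sigma$ and $q\in\Sigma$. For all $X\subseteq Y\subseteq\noq$,
\[
\tuple{X,Y}\in\HT(\fSP(P,q))\iff X\in\textstyle\bigcap\Fam^Y.
\]
That is, $\HT(\fSP(P,q))=\HT(\mathsf{f}(P,\{q\}))$ for every $\mathsf{f}\in\FSP$ defined on $P$.
\end{theorem}

Unfolding the definition of answer sets then gives their main result. The same argument yields their Theorem~3, that no answer set is ever lost.

\begin{theorem}
\label{thm:sp}
Let $P$ be a program over $\Sigma$ and $q\in\Sigma$. For every program $C$ over $\noq$,
\[
\AS(P\cup C)_{\parallel\{q\}}\subseteq\AS(\fSP(P,q)\cup C).
\]
If $\tuple{P,\{q\}}$ does not satisfy $\Omega$, then equality holds, so $\fSP$ satisfies strong persistence for $\tuple{P,\{q\}}$.
\end{theorem}

One of the nine monomials plays no part in the calculation.

\begin{proposition}
\label{prop:five}
Let $P$ be a program over $\Sigma$ and $q\in\Sigma$. Omitting the rules of form $\mathbf{5}$ in Def.~\ref{def:op} yields a program strongly equivalent to $\fSP(P,q)$.
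\end{proposition}

In Ex.~\ref{ex:choice}, for instance, $t\la\nf u$ follows from the other rules. If an HT-model of these has $u\notin Y$, then $u\la\nf t$ forces $t\in Y$, and $t\la\nf\nf t$ forces $t\in X$.

\section{Related Work}
\label{sec:related}

Earlier work is of two kinds: the results and tools on which this paper builds, and other syntactic operators.

The operator, the normal form, Lemma~\ref{lem:nf} and the statements of both theorems are due to \citet{BGKL19}. Theirs is the only earlier proof of Thm.~\ref{thm:ht} known to us. Our display \eqref{eq:three} refines their auxiliary lemma on which sets $R_i$ an interpretation can falsify. What we add is Lemma~\ref{lem:table} and the calculation based on it, which replace their six case lemmas. We have not seen Prop.~\ref{prop:five} stated elsewhere.

The passage from Thm.~\ref{thm:ht} to Thm.~\ref{thm:sp} is not new. It is the one-atom case of results of \citet{GKL16} and \citet{GKLW17}, and is close to the treatment of relativised strong equivalence by \citet{EFW07}. We prove it so that nothing is left to a citation. The converse result of \citet{GKL16}, that no operator satisfies strong persistence on an instance satisfying $\Omega$, shows that the hypothesis in Thm.~\ref{thm:sp} is necessary. We neither use nor reprove it.

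The tools are also known. Describing HT-models through reducts is due to \citet{Turner03}, and reasoning about them classically with two copies of each variable appears in \citet{Lin02}. Merging rules as in \textbf{1a} is partial evaluation \citep{BD99}. The as-dual goes back to \citet{EW08} and \citet{KA14}, and Lemma~\ref{lem:tests}(b) is the property for which it was designed.

Among other operators, the closest are those of \citet{Berthold22}, who forgets sets of atoms syntactically and obtains a member of $\FSP$; a relativised version followed \citep{Berthold24}. As we recall them, these constructions use a product of rules and the semantics of the as-dual, in the spirit of \eqref{eq:merge} and Lemma~\ref{lem:tests}, and we claim neither idea. A different line of work achieves strong persistence on all instances by enlarging the language, with forks \citep{Aguado19,Aguado24} or with anonymous cycles \citep{BGKL19b}. We have not compared these papers with ours line by line. They concern different operators, so obtaining Thm.~\ref{thm:ht} from their correctness would still require an analysis of the ten derivation rules of $\fSP$, which is the bulk of our proof.

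\section{Conclusions}
\label{sec:concl}

We gave a self-contained proof that the single-atom operator $\fSP$ has the HT-models prescribed by $\FSP$, and that it satisfies strong persistence on every instance that does not satisfy $\Omega$. Whether a pair $\tuple{X,Y}$ is an HT-model of the derived rules depends on only ten truth values, and correctness is a short Boolean calculation in them. Variants of the operator built from the same blocks can be checked by changing the corresponding monomials, as the removal of derivation rule \textbf{5} illustrates. We leave open whether a similar table is useful when several atoms are forgotten at once.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:nf}]
Since $X\subseteq Y$, the pair $\tuple{X,Y}$ violates no rule deleted in step~1, and steps~2 and~3 do not affect whether it violates a rule. Each rule deleted in step~4 has a minimal rule below it, which is violated whenever the deleted rule is. So $P$ and $\NF(P)$ are violated by the same pairs, and \eqref{eq:ht} applies.
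\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
For every literal $l$, the literal $\nf l$ holds at $\tuple{X,Y}$ iff $l$ fails at $\tuple{Y,Y}$, and $\nf\nf l$ holds at $\tuple{X,Y}$ iff $l$ holds at $\tuple{Y,Y}$. This gives (a). It also shows that some literal of $\nf(B_r)\cup\nf\nf(H_r)$ holds iff $\tuple{Y,Y}$ does not violate $\hat r$, and picking one for each $r\in Q$ gives (b). A literal that holds at $\tuple{X,Y}$ also holds at $\tuple{Y,Y}$, whence (c). By (c), if $B_r$ holds, then the literal picked for $r$ in (b) must come from $\nf\nf(H_r)$, whence (d).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Apart from \textbf{3a}, each form in Def.~\ref{def:op} merges one or two rules $H_s\la B_s$ and adds sets $N_s$, $D$ or $E$ to the body. By \eqref{eq:merge}, the result is violated iff the merged rules are violated and the added sets hold. Apart from \textbf{7}, the rules $s$ are chosen independently of each other. So the existence of a violated instance is a product, in which
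\begin{itemize}
\item a merged rule with $s$ ranging over $R_I$ contributes $x_I$;
\item a set $N_s$ with $s$ ranging over $R_I$ contributes $y_I$, by Lemma~\ref{lem:tests}(a);
\item a set from $\Dual(R_I)$ or $\EDual_s(R_I)$ contributes $\ov{y_I}$, by Lemma~\ref{lem:tests}(b) and (d). Part (d) applies because $B_s$ is then part of the body.
\end{itemize}
The condition $D\cap\nf(B_{r'})=\emptyset$ is automatic when the body holds, by Lemma~\ref{lem:tests}(c). This gives all entries except \textbf{3a}/\textbf{7}.

In the same way, some rule of form \textbf{7} is violated iff $x_0\,\ov{y_{02}}=1$ and there are $r_3\neq r_3'$ in $R_3$ such that $\tuple{X,Y}$ violates $\hat r_3$ and $\tuple{Y,Y}$ violates $\hat r_3'$. Form \textbf{3a} supplies exactly the missing case $r_3=r_3'$, because $B_{r_3}\cup\nf(H_{r_3})$ holds iff both $\tuple{X,Y}$ and $\tuple{Y,Y}$ violate $\hat r_3$.
\end{proof}

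\begin{proof}[Proof of Theorem~\ref{thm:ht}]
By Lemma~\ref{lem:nf}, we may use $R\cup G$ on the left and compute $\Fam^Y$ from $\NF(P)$ on the right. If $\tuple{X,Y}\notin\HT(R)$, both sides are false, since $R$ does not mention $q$ and so $X$ lies in no $R^{Y,A}$. Otherwise none of the pairs considered below violates $R$, and we ignore $R$.

\medskip\noindent\emph{The right-hand side.}
The position of $q$ in the rules of each $R_i$ shows that $\NF(P)$ is violated
\begin{equation}
\begin{array}{l@{\quad\text{iff}\quad}l}
\text{by }\tuple{X,Y} & x_{14}=1,\\
\text{by }\tuple{X,Y\cup\{q\}} & x_{234}=1,\\
\text{by }\tuple{X\cup\{q\},Y\cup\{q\}} & x_{02}=1,
\end{array}
\label{eq:three}
\end{equation}
and likewise with $Y$ and $y$ in place of $X$ and $x$. Put
\[
\alpha=\ov{y_{14}},\qquad
\beta=\ov{y_{02}}\,y_{234}=\ov{y_{02}}\,y_{34},\qquad
w=x_{02}\,x_{234}=x_2+x_0x_{34}.
\]
By \eqref{eq:ht} and \eqref{eq:three}, the set $\emptyset$ is relevant iff $\alpha=1$, and then $X\notin R^{Y,\emptyset}$ iff $x_{14}=1$. The set $\{q\}$ is relevant iff $\beta=1$, and then $X\notin R^{Y,\{q\}}$ iff $w=1$. Hence the right-hand side says that
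\begin{equation}
\alpha+\beta=1\quad\text{and}\quad\alpha x_{14}+\beta w=0.
\label{eq:target}
\end{equation}

\medskip\noindent\emph{The left-hand side.}
Let $v(X)$ be the sum of the monomials in Lemma~\ref{lem:table}, to which we refer by their labels. By \eqref{eq:ht}, the left-hand side says that $v(X)=v(Y)=0$.

Suppose that $\alpha=1$. Then $y_1=y_4=0$ and $\beta=y_3\,\ov{y_{02}}$. The monomials \textbf{1b}, \textbf{2a} and \textbf{2b} vanish. The monomials \textbf{4} and \textbf{6} add up to $x_{14}$, which absorbs \textbf{1a} and \textbf{5}. Adding \textbf{3a}/\textbf{7} and \textbf{3b}, and using $x_0x_4\le x_{14}$, we get
\[
v(X)=x_{14}+\beta\,(x_2+x_0x_3)=x_{14}+\beta w.
\]

Suppose that $\alpha=0$. Then $y_{14}=1$, so \textbf{6} vanishes, \textbf{2a} absorbs \textbf{3a}/\textbf{7}, and \textbf{2b} absorbs \textbf{3b}. This leaves
\[
v(X)=x_0x_{34}+x_2y_{34}+x_{14}\,\ov{y_{34}}+x_{14}\,y_{02}\,y_3\,\ov{y_4}.
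\]
If $\beta=1$, then $y_{34}=1$ and $y_{02}=0$, so $v(X)=w$. If $\beta=0$, the first three terms at $X=Y$ give $v(Y)\ge y_{02}\,y_{34}+\ov{y_{34}}=\ov{\beta}=1$.

Thus, if $\alpha+\beta=0$, both sides are false. If $\alpha+\beta=1$, we have shown that $v(X)=\alpha x_{14}+\beta w$. At $X=Y$ this identity reads $v(Y)=\alpha y_{14}+\beta y_{02}y_{234}=0$. So the left-hand side is equivalent to \eqref{eq:target}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
No set on either side contains $q$, so fix $Y\subseteq\noq$. If $Y\not\models C$, then $Y$ belongs to neither side. Assume $Y\models C$, and let
\[
Z=\{X\subsetneq Y\mid\tuple{X,Y}\in\HT(C)\}.
\]
For $A\subseteq\{q\}$, the set $Y\cup A$ is an answer set of $P\cup C$ iff it is a model of $P$ and no $\tuple{X',Y\cup A}$ with $X'\subsetneq Y\cup A$ is an HT-model of both $P$ and $C$. As $C$ does not mention $q$, such a pair is an HT-model of $C$ iff $X'\setminus\{q\}$ equals $Y$ or lies in $Z$. Hence $Y\cup A$ is an answer set iff $A$ is relevant and $R^{Y,A}\cap Z=\emptyset$. That is,
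\[
Y\in\AS(P\cup C)_{\parallel\{q\}}\iff\text{some member of $\Fam^Y$ is disjoint from $Z$.}
\]
Every member of $\Fam^Y$ contains $Y$, so Thm.~\ref{thm:ht} gives
\[
Y\in\AS(\fSP(P,q)\cup C)\iff\Fam^Y\neq\emptyset\text{ and $\textstyle\bigcap\Fam^Y$ is disjoint from $Z$.}
\]
The first condition implies the second. If $\Omega$ does not hold, then every non-empty $\Fam^Y$ has a least member, which is $\bigcap\Fam^Y$, so the second also implies the first.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:five}]
In the proof of Thm.~\ref{thm:ht}, the monomial \textbf{5} is absorbed when $\alpha=1$, vanishes when $\alpha=0$ and $\beta=1$, and is not used when $\alpha=\beta=0$. The proof therefore gives the same HT-models without it.
\end{proof}

\end{document}
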